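# How Many Dimensions Is a Context Worth? Tight Bounds for Lipschitz In-Context Dimensionality Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Vision-language models have been observed to rewrite in-context examples into a small shared subspace whose dimension shrinks with depth. The existing explanation is a linear attention circuit whose guarantee requires one dimension per example. We determine what such a reduction costs. Consider $M$ examples in $\mathbb R^D$ of numerical rank $k$, to be mapped into $\mathbb R^m$, where $k\le m<n=\min(D,M)$. Their Gram matrix must be preserved to a fixed accuracy in operator norm, with probability $1-\delta>1/2$. Put $q=m-k+1$.

(1) The least Frobenius Lipschitz constant of such a map, however it uses the context, is of order
$$\kappa=\frac{\sqrt{m(n-k)}}{q}\;\delta^{-1/q},$$
uniformly in $D,M,k,m$ and $\delta$.

(2) For networks whose layers have bounded Lipschitz constants, the least depth $L$ satisfies $1+L\asymp1+\log\kappa$. The lower bound covers every such architecture, and non-causal linear attention attains it.

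(3) Linear attention with unrestricted weights still needs $q^{-1}\log_3(1/\delta)-O(1)$ layers. If $n/k$ exceeds an absolute constant, it also needs $\frac18\log_3(m/q^2)-O(1)$ layers.

The main tool is a waist inequality for degeneracy loci that is sharp up to an absolute constant factor in the radius.

## 1 Introduction

In **I**n-**C**ontext **L**earning (ICL), a model labels a query by comparing it with examples in its prompt. De Senneville et al. (2026) found that vision-language models make these comparisons in a subspace common to all tasks, which they call the **Shared Discriminative Geometry (SDG)**. In the vision tokens of their main model, its effective dimension falls from 32 at the input to about 10 at layer 15.

They propose that the early layers reduce dimension while preserving the Gram matrix of the context. In support, they prove that a non-causal linear attention circuit does this asymptotically when there are at least as many dimensions as examples.

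This leaves the main questions open. How few dimensions suffice for a longer context? Why should the dimension depend on depth at all? Could a different circuit, such as one found by training, do much better?

We answer these questions for Lipschitz networks. At fixed accuracy, and with layers of bounded Lipschitz constant, the dimension needed after $L$ layers is
$$m=k-1+\Big\lceil n\,e^{-\Theta(L)}+\frac{\log(1/\delta)}{\Theta(L)}\Big\rceil ,$$
provided $L$ exceeds a constant and this value is below $n$. Corollary 3 gives the precise statement.

**Contributions.**
(I) At fixed accuracy, we find the optimal Lipschitz constant of in-context dimensionality reduction, up to a constant factor, for all $k\le m<n$.
(II) We show that every continuous reduction into fewer than $n$ dimensions destroys some linear task. It does so about as close to a typical rank-$k$ context as a random projection does.
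(III) We show that alternating the two terms of the layer of de Senneville et al. performs PCA on every normalized context, in a depth of optimal order among networks with boundedly Lipschitz layers.
(IV) We prove depth lower bounds for linear attention with no assumption on its weights.

## 2 Related Work

**Transformer ICL theory.** Linear attention can run gradient descent in context (von Oswald et al., 2023; Ahn et al., 2023). De Senneville et al. (2026) apply this to Gram matching. These works analyze particular circuits. To our knowledge, no matching lower bound was known for in-context dimensionality reduction.

**Random projections and PCA.** A linear map that ignores the context needs on the order of $\min\{D,(k+\log(1/\delta))/\varepsilon^2\}$ dimensions at accuracy $\varepsilon$ (Nelson and Nguyen, 2014). The sharp data-dependent Johnson–Lindenstrauss theorem (Jain, 2026) does not constrain how the embedding varies with the data. Randomized PCA is governed by the least singular value of a Gaussian matrix (Chen and Dongarra, 2005; Rudelson and Vershynin, 2009; Halko et al., 2011). Our upper bounds use that estimate, and our lower bound shows that nonlinear maps cannot improve its order.

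**Topological obstructions.** Dym et al. (2024) rule out continuous canonicalization under $O(k)$. This is essentially the qualitative case of our problem with $m=k$ and no error. Hatami et al. (2023) use the Borsuk–Ulam theorem to limit dimension reduction for large-margin classifiers.

**Waist inequalities.** Gromov (2003) bounds the measure of neighborhoods of fibers of continuous maps. The version for odd maps (Akopyan and Karasev, 2018, Theorem 4.1) gives the case $k=1$ of our Theorem 4, with the exact constant. For $k\ge2$, the relevant set is a degeneracy locus, and it lies closer to a typical point than its codimension alone suggests. Our proof combines the Borsuk–Ulam–Crofton method, which Akopyan et al. (2019) use for volumes, with the classical proof of Morrey's inequality.

## 3 Preliminaries

### 3.1 Setting

**Contexts.** We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_i$ for the $i$-th largest singular value. A *context* is a matrix $X\in\mathbb R^{D\times M}$ with $\|X\|\le1$, whose columns are the examples. Its Gram matrix $G=X^\top X$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Throughout,
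$$n=\min(D,M),\qquad 1\le k\le m<n,\qquad 0<\varepsilon\le\tfrac14,\qquad 0<\delta<\tfrac12,$$
$$q=m-k+1,\qquad r=\frac{q}{\sqrt{m(n-k)}},\qquad \kappa=\frac{\delta^{-1/q}}{r}.$$
Since $q\le\min(m,n-k)$ and $\max(m,n-k)\ge n/2$,
$$\max\{1,\sqrt{n/(2q)}\}\le 1/r\le n/q. \tag{1}$$
The letters $c,C,C_0$ denote positive absolute constants.

**Task.** A *compressor* is a continuous map $F$ from contexts to $\mathbb R^{m\times M}$. It may depend measurably on a random seed that is independent of the context. Its error is
$$\operatorname{err}(X)=\|F(X)^\top F(X)-X^\top X\|.$$
It is *faithful* if $\mathbb P(\operatorname{err}(X)>\varepsilon)\le\delta$ for every context of numerical rank at most $k$, meaning $\lambda_{k+1}\le\varepsilon/2$. It has *sensitivity* $\Lambda$ if, for every seed, it is $\Lambda$-Lipschitz in the Frobenius norm.

**Models.** A *network* of depth $L$ is a composition of an embedding, $L$ layers and a readout, acting between Euclidean spaces of any dimensions. It has *gain* $B\ge2$ if each of these maps is $B$-Lipschitz on the states it can receive. It then has sensitivity $B^{L+2}$. Softmax, causal masks, positional encodings and MLPs are all allowed.

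### 3.2 Motivation

If $m\ge n$, one of $X$ and $G^{1/2}$ is already an exact solution, with sensitivity at most $\sqrt2$. If discontinuity is allowed, PCA solves the task with $m=k$.

Now take $m<D=M$ and the contexts $X=uu^\top$ with $|u|=1$. An accurate compressor must make $F(uu^\top)u$ close to a unit vector. This is an odd continuous function of $u$ with values in $\mathbb R^m$, so it vanishes somewhere by the Borsuk–Ulam theorem. **Every deterministic compressor therefore fails on some rank-one context. The problem is to determine how many contexts lie near such failures.**

## 4 The Dimension–Depth Law

**Theorem 1 (Sensitivity).** *Every faithful compressor has sensitivity at least $\kappa/72$. There is a faithful compressor with sensitivity at most $63\kappa/\sqrt\varepsilon$.*

**Theorem 2 (Depth).** *Every faithful network of gain $B$ has depth at least $\log_B(\kappa/72)-2$. There is a faithful non-causal linear attention network of gain $2$, with one head per layer, of depth at most $C\varepsilon^{-2}\log(\kappa/\varepsilon)$.*

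To express this in terms of dimension, put
$$q_a(L)=ne^{-aL}+\frac{\log(1/\delta)}{aL}.$$

**Corollary 3 (Dimension).** *There are positive constants $a_1=a_1(B)$, $a_2=a_2(\varepsilon)$ and $L_0=L_0(\varepsilon)\ge1$ such that the following holds for $L\ge L_0$ and $k\le m<n$. A faithful network of gain $B$ and depth at most $L$ exists only if $m\ge k-1+q_{a_1}(L)$. One exists whenever $m\ge k-1+q_{a_2}(L)$.*

**Under bounded gain, the dimension can only be reduced gradually.** The excess over the rank first decays geometrically with depth, and then like $\log(1/\delta)/L$. The proofs are in Sections B and C.

## 5 Why the Dimension Depends on Depth

### 5.1 What Forces the Lower Bound

**Collapse.** For a unit label vector $y\in\mathbb R^M$ and a representation $Z=(z_1,\dots,z_M)$,
$$|Zy|=\max_{|w|=1}\sum_i y_i\langle w,z_i\rangle$$
is the best weighted margin of a linear classifier. For two balanced classes with equal weights, it is proportional to the distance between their centroids.

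Suppose $y$ lies in the row space of $X$ but $F(X)y=0$. Then the signs of $y$ are separable by a hyperplane through the origin before compression, and not after it. We call this a *collapse*.

Let $\mathbb V$ be the manifold of $n\times k$ matrices with orthonormal columns. When $D=M$, the context $VV^\top$ collapses exactly when $\Phi(V)=F(VV^\top)V$ has rank less than $k$. The context does not determine the basis $V$, so $\Phi$ is *equivariant*:
$$\Phi(VO)=\Phi(V)O\qquad\text{for all }O\in O(k).$$
This symmetry is all that we use.

**Theorem 4 (Distance to collapse).** *Let $\Phi:\mathbb V\to\mathbb R^{m\times k}$ be continuous and equivariant. Let $d(V)$ be the Frobenius distance from $V$ to $\Sigma=\{\operatorname{rank}\Phi<k\}$. For uniform $V$ and all $\tau>0$,*
$$\big(\mathbb E\,d^{2q}\big)^{1/(2q)}\le 9r,\qquad \mathbb P(d<9r\tau)\ge\min\{\tfrac12,\tau^q\}.$$

Both bounds are sharp up to the constant $9$. Indeed, if $\Phi(V)$ consists of the first $m$ rows of $V$, then $d(V)\ge\sigma_k(\Phi(V))$, and Lemma 9 gives $\mathbb P(d\le r\tau/31)\le\tau^q$.

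Codimension $q$ alone would suggest a distance of $\sqrt{q/(n-k)}$. The theorem gains a further factor $\sqrt{q/m}$.

**Corollary 5 (Gaussian form).** *Let $\Phi:\mathbb R^{p\times k}\to\mathbb R^{m\times k}$ be continuous and equivariant, for any $p$. Let $d$ be the Frobenius distance from a standard Gaussian matrix $\Gamma$ to $\{\operatorname{rank}\Phi<k\}$. Then, for all $\tau>0$,*
$$\big(\mathbb E\,d^{2q}\big)^{1/(2q)}\le \frac{9q}{\sqrt m},\qquad \mathbb P\Big(d\le\frac{9q\tau}{\sqrt m}\Big)\ge\min\{\tfrac12,\tau^q\}.$$
*In particular, if $\Phi$ is $1$-Lipschitz, then $\mathbb E\,\sigma_k(\Phi(\Gamma))\le18(\sqrt m-\sqrt{k-1})$.*

The last expression is the order of the least singular value of an $m\times k$ Gaussian matrix. **No equivariant $1$-Lipschitz map improves on a linear projection by more than a constant factor.**

**Corollary 6 (Random contexts).** *Let $F$ be deterministic with sensitivity $\Lambda$, and put $\xi=18r(1+\Lambda)$. Let $X=UW^\top$, where $U\in\mathbb R^{D\times k}$ and $W\in\mathbb R^{M\times k}$ are independent uniform orthonormal frames. Then*
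$$\mathbb P(\operatorname{err}(X)\le\tfrac12)\le\xi^{2q},\qquad \mathbb P(\operatorname{err}(X)>\tfrac12)\ge\min\{\tfrac12,\xi^{-q}\}.$$

Thus a compressor with $1+\Lambda\ll1/r$ fails on nearly all of these contexts.

### 5.2 Reaching the Bound through Self-Attention

**In-context setup.** Following de Senneville et al., the state is $\mathsf C=\binom XZ$ and a layer is
$$\mathsf C\mapsto\mathsf C+W_{OV}\mathsf C\mathsf C^\top W_{KQ}\mathsf C,\qquad W_{OV}=\eta\operatorname{diag}(0,I_m).$$
Let $\Pi$ be a uniformly random $m\times n$ matrix with orthonormal rows. If $n=D$, start from the projection $Z_0=\Pi X$. Otherwise, start from the positional embedding $Z_0=\Pi$.

**Optimization.** Their layer has $W_{KQ}=\operatorname{diag}(I,-I)$. We alternate $\operatorname{diag}(0,-I)$ and $\operatorname{diag}(I,0)$, so that two layers compute
$$Z_{j+1}=Z_j(I-\eta Z_j^\top Z_j)(I+\eta G). \tag{2}$$

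**Convergence.** No assumption on rank or spectral gap is needed.

**Theorem 7 (In-context PCA).** *Let $\eta=\varepsilon/16$. The network (2) has gain $2$. For every context, with probability at least $1-\delta$,*
$$\|Z_j^\top Z_j-G\|\le\lambda_{k+1}+\varepsilon/2\qquad\text{for all } j\ge C\varepsilon^{-2}\log(\kappa/\varepsilon).$$

Section C.4 shows that non-causal softmax attention with a sink also attains the upper bound of Theorem 2.

## 6 Linear Attention with Unrestricted Weights

Large weights can buy sensitivity without depth. For linear attention, however, much of the lower bound survives.

Consider an affine embedding, $L$ layers of linear attention with affine maps between them, and an affine readout. The width, number of heads, fixed masks and weights are arbitrary. The output is a polynomial of degree at most $3^L$ in $X$.

**Theorem 8.** *If such a network is faithful, then*

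(a) $L\ge q^{-1}\log_3(1/\delta)-4$;

(b) $L\ge\frac18\log_3(m/q^2)-C$, *provided $n\ge C_0k$.*

Suppose that $q\le m^{1/3}$ and $C_0k\le n\le m^a$, with $a$ and $\varepsilon$ fixed. Theorems 2 and 8 then give the optimal depth $1+L\asymp1+\log\kappa$ with no bound on the gain. **In particular, when $n\ge C_0k$, linear attention needs $\Omega(\log k)$ layers to write a rank-$k$ context in $k$ dimensions, even at constant failure probability.**

## 7 Conclusion

At fixed accuracy, one number $\kappa$ determines the sensitivity needed for in-context dimensionality reduction. Its logarithm determines the depth under bounded gain. A random projection followed by Gram-matching attention is optimal in depth up to constant factors.

**Future Work.** It remains to determine whether causal networks attain the same bounds, and whether $m/q^2$ can be replaced by $m/q$ in Theorem 8(b).

**Limitations.** Our lower bounds cover causal models, but our constructions are non-causal. We have not optimized the dependence on $\varepsilon$. Operator-norm error measures the worst linear task on a context, not average classification accuracy. Finally, the ten-image experiments of de Senneville et al. lie at the boundary $m\approx n$. Our results do not derive the value 10 or identify the circuit in a trained model.

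## Supplementary Material Overview

- Sec. A: Distance to Collapse (Theorem 4, Corollary 5)
- Sec. B: Sensitivity (Corollary 6, Theorem 1)
- Sec. C: Circuit Analysis (Theorems 7 and 2, Corollary 3)
- Sec. D: Unrestricted Weights (Theorem 8)

## A Distance to Collapse

**Proof outline.**

- **Test spheres.** We construct a random $q$-sphere in $\mathbb V$ that always meets $\Sigma$.
- **Small gradients.** Restriction to this sphere shrinks gradients by a factor of order $r$, even in $L^{2q}$.
- **Growth from a zero.** Since $2q$ exceeds the dimension of the sphere, a single zero controls a function on the whole sphere.

### A.1 Test spheres. $\mathcal S\cap\Sigma\neq\emptyset$

Draw $V\in\mathbb V$ and $\theta\in S^{k-1}$ uniformly and independently. Given these, draw a uniform $q$-dimensional subspace $T$ of $(\operatorname{ran}V)^\perp$. This is possible because $q\le n-k$. Put
$$V_0=V(I-\theta\theta^\top),\qquad E=\mathbb RV\theta\oplus T,\qquad V(w)=V_0+w\theta^\top .$$
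Since $V_0^\top$ vanishes on $E$, the set
$$\mathcal S=\{V(w):w\in E,\ |w|=1\}$$
is an isometric copy of $S^q$ in $\mathbb V$. The construction is invariant under the left action of $O(n)$. Hence, conditionally on $(V_0,\theta,E)$, the point $V$ is uniform on $\mathcal S$.

We have $V(-w)=V(w)(I-2\theta\theta^\top)$. By equivariance, $\Phi(V(w))\theta$ is odd in $w$, while $\Phi(V(w))v$ is even for each $v\perp\theta$.

Suppose that $\Phi$ had rank $k$ throughout $\mathcal S$. It would then embed $\gamma\oplus\mathbb R^{k-1}$ in the trivial bundle $\mathbb R^m$ over $\mathbb{RP}^q$, where $\gamma$ is the tautological line bundle. The orthogonal complement would have rank $q-1$.

Recall that $H^*(\mathbb{RP}^q;\mathbb Z_2)=\mathbb Z_2[a]/(a^{q+1})$ and that $\gamma$ has total Stiefel–Whitney class $1+a$ (Milnor and Stasheff, 1974, §4). By the Whitney product formula, the complement would have total class
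$$(1+a)^{-1}=1+a+\dots+a^q.$$
A bundle of rank $q-1$ has no nonzero class in degree $q$. This contradiction shows that every test sphere meets $\Sigma$.

### A.2 Small gradients. $\mathbb E|\nabla_{\mathcal S}\phi|^{2q}\le(6r^2)^q\mathcal J$

Let $\phi$ be a Lipschitz function on $\mathbb V$, and put $\mathcal J=\mathbb E\|\nabla\phi\|_F^{2q}$. Almost surely, $\phi$ is differentiable at $V$, with some gradient $A\in\mathbb R^{n\times k}$. The tangent space of $\mathcal S$ at $V$ is $\{t\theta^\top:t\in T\}$. Therefore
$$|\nabla_{\mathcal S}\phi(V)|=|P_TA\theta|,$$
where $P_T$ is the orthogonal projection onto $T$.

Condition on $V$. For a fixed $x\in\mathbb R^n$, the moments of the beta distribution give
$$\mathbb E|P_Tx|^{2q}\le|x|^{2q}\prod_{i=0}^{q-1}\frac{q+2i}{n-k+2i}\le|x|^{2q}\Big(\frac{3q}{n-k}\Big)^q .$$
Diagonalizing $A^\top A$ and applying Jensen's inequality gives
$$\mathbb E|A\theta|^{2q}\le\|A\|_F^{2q}\,\mathbb E\theta_1^{2q}=\|A\|_F^{2q}\prod_{i=0}^{q-1}\frac{1+2i}{k+2i}\le\|A\|_F^{2q}\Big(\frac{2q}{m}\Big)^q .$$
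For the last step, the factors are nondecreasing in $i$, and $k+2q-2\ge m$.

Since $T$ and $\theta$ are independent given $V$, we conclude that
$$\mathbb E|\nabla_{\mathcal S}\phi(V)|^{2q}\le(6r^2)^q\,\mathcal J. \tag{3}$$

### A.3 Growth from a zero. $\mathbb E\phi^{2q}\le(9r)^{2q}\mathcal J$

Assume also that $\phi\ge0$ is $O(k)$-invariant and vanishes on $\Sigma$. Fix a test sphere and a point $V(w_0)\in\Sigma$ on it. Since $\phi(V(w))$ is even in $w$, we may average over the hemisphere
$$w=w_0\cos\tfrac{\pi x}2+\omega\sin\tfrac{\pi x}2,\qquad 0\le x\le1,\quad \omega\in E\cap w_0^\perp,\quad|\omega|=1. \tag{4}$$
Under the uniform measure, $\omega$ is uniform. Independently of it, $x$ has density
$$h(x)=\frac{\sin^{q-1}(\pi x/2)}{\int_0^1\sin^{q-1}(\pi s/2)\,ds}\ge x^{q-1}.$$

Write $g=|\nabla_{\mathcal S}\phi|$ and $e_\omega=\int_0^1g(x,\omega)^{2q}h(x)\,dx$. On almost every ray $\omega$, Hölder's inequality gives, for all $x$,
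$$\phi(x,\omega)\le\frac\pi2\int_0^xg(s,\omega)\,ds\le\frac\pi2\,e_\omega^{\frac1{2q}}\Big(\int_0^xs^{-\frac{q-1}{2q-1}}ds\Big)^{\frac{2q-1}{2q}} .$$
The last integral is at most $2x^{q/(2q-1)}$. Hence
$$\phi(x,\omega)^{2q}\le\tfrac12\pi^{2q}x^qe_\omega. \tag{5}$$

The mean of $e_\omega$ over $\omega$ equals the mean of $g^{2q}$ over $\mathcal S$, whichever zero $w_0$ was chosen. Average (5) over $\mathcal S$, and then over test spheres. By (3) and $6\pi^2<81$,
$$\mathbb E\phi^{2q}\le(9r)^{2q}\,\mathcal J.$$
The function $\phi=d$ is invariant and $1$-Lipschitz, so $\mathcal J\le1$. This proves the first bound of Theorem 4.

### A.4 Small neighborhoods. $\mathbb P(d<t)\ge\min\{\frac12,(t/9r)^q\}$

Let $\beta=\mathbb P(d<t)$. It is positive because $\Sigma\ne\emptyset$, and we may assume $\beta<1/2$. Take $\phi=\min(d,t)$. Its gradient vanishes almost everywhere on $\{d\ge t\}$, so $\mathcal J\le\beta$.

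For each ray, let
$$b_\omega=\int_0^1\mathbf 1[\phi(x,\omega)<t]\,h(x)\,dx.$$
By (3), the quantity
$$\frac{b_\omega}{\beta}+\frac{e_\omega}{(6r^2)^q\beta}$$
has mean at most $2$ over rays and spheres. So it is at most $2$ on some ray for which (5) holds. On that ray,
$$b_\omega\le2\beta<1,\qquad b_\omega e_\omega\le(6r^2)^q\beta^2,$$
where the second bound is the arithmetic–geometric mean inequality.

Since $b_\omega<1$, the function $\phi$ reaches $t$ on this ray. Let $x$ be the first point where it does. Then $b_\omega\ge\int_0^x h\ge x^q/q$, and (5) gives
$$t^{2q}\le\tfrac q2\,\pi^{2q}\,b_\omega e_\omega\le\tfrac q2\,(6\pi^2r^2)^q\beta^2\le(9r)^{2q}\beta^2 .$$
The last step uses $q/2\le(4/3)^q$ and $8\pi^2<81$. This completes the proof of Theorem 4. ∎

### A.5 Proof of Corollary 5

Let $n'$ be large, and let $V_{[p]}$ denote the first $p$ rows of a uniform $n'\times k$ frame $V$. Apply Theorem 4, with $n'$ in place of $n$, to $V\mapsto\Phi(\sqrt{n'}\,V_{[p]})$. The distance from $\sqrt{n'}\,V_{[p]}$ to $\{\operatorname{rank}\Phi<k\}$ is at most $\sqrt{n'}\,d(V)$.

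As $n'\to\infty$, the matrix $\sqrt{n'}\,V_{[p]}$ converges in law to $\Gamma$, and $\sqrt{n'}\,r\to q/\sqrt m$. Both bounds pass to the limit by the portmanteau theorem.

If $\Phi$ is $1$-Lipschitz, then $\sigma_k(\Phi(\Gamma))\le d$. Finally, $q/\sqrt m\le2(\sqrt m-\sqrt{k-1})$. ∎

## B Sensitivity

### B.1 Lower bound. $\Lambda\ge\kappa/72$

Fix matrices $U_1\in\mathbb R^{D\times n}$ and $U_2\in\mathbb R^{M\times n}$ with orthonormal columns. For a deterministic compressor $F$, define
$$X(V)=U_1VV^\top U_2^\top,\qquad\Phi(V)=F(X(V))\,U_2V. \tag{6}$$
The map $\Phi$ is continuous and equivariant.

Let $V^*\in\Sigma$ be nearest to $V$, at distance $d$. Choose a unit vector $v$ with $\Phi(V^*)v=0$, and put $y=U_2V^*v$. Then $|y|=1$ and $F(X(V^*))y=0$. With $P=VV^\top$,
$$\|(I-P)V^*\|_F=\|(I-P)(V^*-V)\|_F\le d,$$
$$\|X(V)-X(V^*)\|_F=\sqrt2\,\|(I-P)V^*\|_F\le\sqrt2\,d .$$
It follows that $|X(V)y|^2\ge1-d^2$ and $|F(X(V))y|\le\sqrt2\Lambda d$. Therefore
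$$\operatorname{err}(X(V))\ge1-(1+2\Lambda^2)d^2 .$$

The error thus exceeds $1/2$ whenever $d<1/(2(1+\Lambda))=9r/\xi$. Theorem 4 and Markov's inequality give both bounds of Corollary 6 for the context $X(V)$. If $U_1$ and $U_2$ are drawn uniformly and independently, then $U_1V$ and $U_2V$ are independent uniform frames. This proves Corollary 6.

Now let $F$ be faithful. Averaging Corollary 6 over the seed gives $\delta\ge\min\{1/2,\xi^{-q}\}$. Since $\delta<1/2$, this means $18(1+\Lambda)\ge\kappa$.

Also, since $2\delta<1$, some seed succeeds on both $X=0$ and $X=e_1e_1^\top$. For that seed, $|F(0)e_1|\le1/2$ and $|F(e_1e_1^\top)e_1|\ge\sqrt3/2$. Hence $\Lambda\ge1/3$, so $1+\Lambda\le4\Lambda$ and $\Lambda\ge\kappa/72$. ∎

### B.2 The random projection

**Lemma 9.** *For fixed $W\in\mathbb V$ and $t>0$, we have $\mathbb P(\sigma_k(\Pi W)\le t)\le(31t/r)^q$. In particular, $\sigma_k(\Pi W)\ge1/(31\kappa)$ with probability at least $1-\delta$.*

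*Proof.* An $m\times k$ standard Gaussian matrix satisfies
$$\mathbb P(\sigma_k\le u)\le(e\sqrt m\,u/q)^q .$$
For $k\ge2$, this is due to Chen and Dongarra (2005); see Halko et al. (2011, Proposition A.3). For $k=1$, it follows by bounding the Gaussian density by its maximum.

Write an $m\times n$ standard Gaussian matrix as $\Gamma=(\Gamma\Gamma^\top)^{1/2}\Pi$. The two factors are independent. Since $\mathbb E\|\Gamma\|\le\sqrt m+\sqrt n$, we have $\|\Gamma\|\le4\sqrt n$ with probability at least $1/2$. Moreover, $\sigma_k(\Gamma W)\le\|\Gamma\|\,\sigma_k(\Pi W)$. Hence
$$\mathbb P(\sigma_k(\Pi W)\le t)\le2\,\mathbb P(\sigma_k(\Gamma W)\le4t\sqrt n)\le\big(8e\,t\sqrt{nm}/q\big)^q. \tag{7}$$

The matrix $\Pi W$ is distributed as the $m\times k$ corner $O_{11}$ of a uniform orthogonal matrix. Orthogonality gives
$$\sigma_k(O_{11})^2=1-\|O_{21}\|^2=\sigma_{n-m}(O_{22})^2 .$$
The block $O_{22}^\top$ has size $(n-k)\times(n-m)$, so it has the same value of $q$. Thus (7) also holds with $n-k$ in place of $m$. Finally, $n\min(m,n-k)\le2m(n-k)$ and $8\sqrt2\,e<31$. ∎

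From now on, $W$ consists of $k$ leading left singular vectors of $X$ if $n=D$, and of $k$ leading right singular vectors otherwise. We write $s=\sigma_k(\Pi W)$.

### B.3 Upper bound. $\Lambda\le63\kappa/\sqrt\varepsilon$

Put $\tau=\sqrt{\varepsilon/2}$ and $K=31\kappa/\tau$. For a matrix $X$, write $|X|=(X^\top X)^{1/2}$. Let $\tilde X$ be $X$ with each singular value $\sigma$ replaced by $(\sigma-\tau)_+$. Set $Y=K\Pi\tilde X$ if $n=D$, and $Y=K\Pi|\tilde X|$ otherwise. Define
$$F(X)=Y(I+Y^\top Y)^{-1/2}\,|X| .$$

Suppose that $\lambda_{k+1}\le\tau^2$ and $s\ge1/(31\kappa)$. Then $\tilde X$ involves only the $k$ leading singular vectors, so $Y^\top Y\succeq\tau^{-2}\tilde X^\top\tilde X$. Consequently,
$$0\preceq G-F^\top F=|X|(I+Y^\top Y)^{-1}|X|\preceq|X|(I+\tau^{-2}\tilde X^\top\tilde X)^{-1}|X|\preceq\varepsilon I .$$
The last step uses $\sigma^2\le2\tau^2+2(\sigma-\tau)_+^2$. By Lemma 9, $F$ is faithful.

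A $1$-Lipschitz scalar function acts on symmetric matrices as a $1$-Lipschitz map in the Frobenius norm. Apply this to the dilation $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$. It shows that $X\mapsto\tilde X$ and $Y\mapsto Y(I+Y^\top Y)^{-1/2}$ are $1$-Lipschitz, and that $X\mapsto|X|$ is $\sqrt2$-Lipschitz.

Both factors of $F$ have operator norm at most $1$. The sensitivity is therefore at most $\sqrt2(K+1)\le63\kappa/\sqrt\varepsilon$. This completes the proof of Theorem 1. ∎

## C Circuit Analysis

**Proof outline.** We place $S_j=Z_j^\top Z_j$ between two monotone Riccati recursions. The upper one is diagonal in the eigenbasis of $G$. The lower one can be solved on rank-one matrices. The Riccati structure of the continuous flow is classical (Yan et al., 1994), and Ben Arous et al. (2025) use related monotone comparisons in discrete time.

### C.1 Boundedness and comparison. $\|Z_j\|\le1$

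We have $\|Z_0\|\le1$. The first layer of each pair sends a singular value $\sigma\le1$ to $\sigma(1-\eta\sigma^2)\le1-\eta$. The second multiplies the norm by at most $1+\eta$. So $\|Z\|\le1$ after every layer.

On the set $\{\|X\|\le1,\|Z\|\le1\}$, each layer adds $\eta$ times a product of three contractions. It is therefore $(1+3\eta)$-Lipschitz. The embedding is $\sqrt2$-Lipschitz and the readout is a projection. Hence the network has gain $2$.

Put $H=I+\eta G$, so that $S_{j+1}=HS_j(I-\eta S_j)^2H$. Let $b=2\eta(1+2\eta)$. Since $\eta\le1/64$, convexity gives
$$1+2\eta x\le(1-\eta x)^{-2}\le1+bx\qquad(0\le x\le1).$$
For $a>0$, the map
$$R_a(S)=S(I+aS)^{-1}=a^{-1}\big(I-(I+aS)^{-1}\big)$$
preserves the order of positive semidefinite matrices. The scalar bounds give
$$HR_b(S_j)H\preceq S_{j+1}\preceq HR_{2\eta}(S_j)H. \tag{8}$$

### C.2 Upper estimate. $S_j\preceq G+\frac\varepsilon2I$

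By monotonicity, $S_j$ is bounded above by the right-hand recursion of (8) started at $I$. On an eigenvector of $G$ with eigenvalue $\lambda$, this recursion reads
$$1/x_{j+1}=(1/x_j+2\eta)/\mu,\qquad \mu=(1+\eta\lambda)^2.$$
Thus $1/x_j\ge2\eta\sum_{i=1}^j\mu^{-i}$. For $\lambda>0$, Bernoulli's inequality gives
$$x_j\le\frac{\mu-1}{2\eta}+\frac{\mu-1}{2\eta(\mu^j-1)}\le\lambda+\frac\eta2+\frac1{2\eta j}.$$
The final bound also holds for $\lambda=0$. It is at most $\lambda+\varepsilon/2$ once $j\ge32\varepsilon^{-2}$.

### C.3 Lower estimate. $S_j\succeq G-(\lambda_{k+1}+\frac\varepsilon2)I$

For $v\in\mathbb R^m$, put
$$y_i=H^iZ_0^\top v,\qquad Q_j=|v|^2+b\sum_{i<j}|y_i|^2 .$$
If $v\neq0$, then $S_0\succeq y_0y_0^\top/Q_0$. Also, $R_b(yy^\top/Q)=yy^\top/(Q+b|y|^2)$. Induction using (8) gives $S_j\succeq y_jy_j^\top/Q_j$. Hence, for every $x$,
$$x^\top S_jx\ge2x^\top y_j-Q_j. \tag{9}$$
This also holds for $v=0$.

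Fix $j$ and a unit vector $x$. Let $G_+$ be the part of $G$ with eigenvalues above $\lambda_{k+1}+2\eta$, and let $h_*=1+\eta\lambda_{k+1}+2\eta^2$. We claim that there is a $v$ with
$$Z_0^\top v=H^{-j}G_+x+e,\qquad|v|\le s^{-1}h_*^{-j},$$
where $e$ is orthogonal to the $k$ leading eigenvectors of $G$.

To see this, let $x_l$ be the coordinates of $x$ in the eigenbasis of $G$. We solve $(\Pi W)^\top v=t$. Set $t_l=0$ unless $\lambda_l>\lambda_{k+1}+2\eta$, in which case
$$t_l=(1+\eta\lambda_l)^{-j}\lambda_lx_l\quad\text{if }Z_0=\Pi,\qquad t_l=(1+\eta\lambda_l)^{-j}\sqrt{\lambda_l}\,x_l\quad\text{if }Z_0=\Pi X .$$
In both cases $|t|\le h_*^{-j}$, so the solution of least norm proves the claim.

Put $\rho=s^{-1}(1+\eta^2)^{-j}$. We have $|e|\le|v|$ and $h_*/(1+\eta\lambda_{k+1})\ge1+\eta^2$. It follows that $|v|\le\rho$ and $|H^ie|\le\rho$ for all $i\le j$.

The two terms of $y_i=H^{i-j}G_+x+H^ie$ are orthogonal. Using $\sum_{i\ge1}(1+\eta\lambda)^{-2i}\le1/(2\eta\lambda)$, we obtain
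$$Q_j\le(1+2\eta)\,x^\top G_+x+(1+j)\rho^2,\qquad x^\top y_j\ge x^\top G_+x-\rho .$$
Substitute these into (9), and use $\|G-G_+\|\le\lambda_{k+1}+2\eta$:
$$x^\top S_jx\ge x^\top Gx-\lambda_{k+1}-4\eta-2\rho-(1+j)\rho^2 .$$

Here $4\eta=\varepsilon/4$. On the event $s\ge1/(31\kappa)$, we have $2\rho+(1+j)\rho^2\le\varepsilon/4$ for all $j\ge C\varepsilon^{-2}\log(\kappa/\varepsilon)$. Lemma 9 completes the proof of Theorem 7. ∎

### C.4 Depth and dimension

*Proof of Theorem 2.* Theorem 1 gives $B^{L+2}\ge\kappa/72$. The upper bound is Theorem 7 applied to contexts with $\lambda_{k+1}\le\varepsilon/2$. ∎

*Proof of Corollary 3.* Let $a=\log(72B^3)$. If a faithful network of depth at most $L$ exists and $L\ge1$, then $\kappa\le e^{aL}$. By (1),
$$q\ge\tfrac12ne^{-2aL}\qquad\text{and}\qquad q\ge\frac{\log(1/\delta)}{aL}.$$
Averaging these bounds gives $q\ge q_{3a}(L)$, so we take $a_1=3a$.

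Conversely, if $q\ge q_{a_2}(L)$, then (1) gives $\kappa\le e^{2a_2L}$. The depth in Theorem 2 is then at most $L$, provided $a_2=\varepsilon^2/(4C)$ and $L\ge2C\varepsilon^{-2}\log(1/\varepsilon)$. ∎

**Softmax attention.** Each of our layers adds $\eta\sum_lz_ls_{il}$ to token $i$, for bilinear scores $s_{il}$. Replace it by two softmax heads with scores $\pm\alpha s_{il}$ and values $\pm\eta z_l/(2\alpha^3)$. Give each head a sink, meaning an extra logit $\log\alpha^{-2}$ whose value is zero. The combined update is
$$\sum_\pm\pm\frac{\eta}{2\alpha}\cdot\frac{\sum_lz_le^{\pm\alpha s_{il}}}{1+\alpha^2\sum_le^{\pm\alpha s_{il}}}.$$
As $\alpha\to0$, this converges in $C^1$ on bounded sets to the linear update. Apply Theorem 7 with $\varepsilon/2$ and take $\alpha$ small enough. The resulting softmax network is faithful, has gain $2$, and has depth $O(\varepsilon^{-2}\log(\kappa/\varepsilon))$.

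## D Unrestricted Weights

### D.1 Rare failures. $3^L\ge\delta^{-1/q}/81$

We use the trigonometric Remez inequality (Borwein and Erdélyi, 1995, Theorem 5.1.2). If a real trigonometric polynomial of degree $N$ has absolute value at most $1$ outside a subset of $[-\pi,\pi)$ of measure at most $\ell\le\pi/2$, then its absolute value is at most $e^{4N\ell}$ everywhere.

We may assume $\delta^{1/q}\le1/6$, since otherwise (a) is trivial. Use the contexts (6). By averaging, fix a seed and a test sphere on which the error exceeds $1/4$ on a fraction at most $\delta$.

By Section A.1, this sphere contains a collapse point $V(w_0)$. Let $y$ be the corresponding unit vector from Section B.1, and put
$$p(w)=|Xy|^2-|F(X)y|^2,\qquad X=X(V(w)).$$
Then $p(w_0)=1$, while $|p|\le1/4$ wherever the error is at most $1/4$.

Join opposite rays in (4), so that $x\in[-1,1]$. For some $\omega$, the set $A$ of parameters $x$ at which the error exceeds $1/4$ satisfies
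$$\tfrac12\int_A|x|^{q-1}dx\le\delta.$$
If $A$ has length $2u$, the left side is at least $u^q/q$. Hence $u\le(q\delta)^{1/q}\le\frac32\delta^{1/q}$.

Along this circle, $X=U_1(V_0V_0^\top+ww^\top)U_2^\top$ is a trigonometric polynomial of degree one in $\pi x$. So $p$ has degree at most $2\cdot3^L$. Apply the Remez inequality to $4p$ with $\ell=3\pi\delta^{1/q}$:
$$\log4\le24\pi\cdot3^L\,\delta^{1/q}.$$
Since $24\pi/\log4<81$, this proves (a). ∎

### D.2 Polynomials near a typical point

The next lemma is a vector-valued version of an argument of Kane (2011).

**Lemma 10.** *Let $Q$ be a polynomial map of degree at most $N\ge1$ from a Euclidean space to a finite-dimensional real normed space, and let $\Gamma$ be standard Gaussian. With probability at least $0.9$,*
$$\|Q(\Gamma+\Delta)\|\le e^{CN^4|\Delta|}\,\|Q(\Gamma)\|\qquad\text{for all }\Delta .$$

*Proof.* Let $\Gamma'$ be an independent copy of $\Gamma$, and write
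$$f(t)=Q(\Gamma\cos t+\Gamma'\sin t)=e^{-iNt}p(e^{it}).$$
Here $p$ is a polynomial of degree at most $2N$ with values in the complexified space. We give that space the norm $\|x+iy\|=\sup|\ell(x)+i\ell(y)|$, where $\ell$ ranges over the real dual unit ball.

Suppose $p\not\equiv0$. Then $u=\log\|p\|$ is subharmonic, and $u(z)\le2N\log^+|z|+O(1)$. By the Hadamard–Riesz representation (Hayman and Kennedy, 1976, Chapter 4), there is a positive measure $\nu$ of mass at most $2N$ such that
$$u(z)-u(w)=\int\log\frac{|z-\zeta|}{|w-\zeta|}\,d\nu(\zeta)\qquad\text{whenever }u(w)>-\infty .$$

Let $0<\rho\le1/N$. Since $\log(1+x)\le\sqrt x$,
$$\max_{|z-w|=\rho}u(z)-u(w)\le\sqrt\rho\int|w-\zeta|^{-1/2}\,d\nu(\zeta).$$
The mean of $|w-\zeta|^{-1/2}$ over the unit circle is bounded uniformly in $\zeta$. So the right side is at most $1$ outside a fraction $CN\sqrt\rho$ of the points $w=e^{it}$. At the remaining points, Cauchy's estimate gives
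$$\|f'(t)\|\le(N+e/\rho)\|f(t)\|\le(4/\rho)\|f(t)\| .$$
This bound is trivial if $p\equiv0$.

By rotation invariance of the pair $(\Gamma,\Gamma')$,
$$\mathbb P\big(\|DQ(\Gamma)\Gamma'\|>(4/\rho)\|Q(\Gamma)\|\big)\le CN\sqrt\rho .$$
Given $\Gamma$, choose a dual unit functional $\ell$ with $|\ell\circ DQ(\Gamma)|=\|DQ(\Gamma)\|$, the operator norm. Then $\ell(DQ(\Gamma)\Gamma')$ is Gaussian with this standard deviation. So $\|DQ(\Gamma)\Gamma'\|\ge\frac12\|DQ(\Gamma)\|$ with conditional probability at least $1/2$. Hence
$$\mathbb P\big(\|DQ(\Gamma)\|>(8/\rho)\|Q(\Gamma)\|\big)\le2CN\sqrt\rho .$$

Apply this to $Q,DQ,\dots,D^{N-1}Q$, with the iterated operator norms, and take $\rho=cN^{-4}$. With probability at least $0.9$,
$$\|D^jQ(\Gamma)\|\le(8/\rho)^j\|Q(\Gamma)\|\qquad\text{for all }j\le N.$$
Taylor's formula finishes the proof. ∎

### D.3 Constant failure probability. $3^{4L}\ge c\sqrt m/q$

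Put $t=90q/\sqrt m$. We may assume $t\le0.01$, since otherwise (b) holds for large $C$. For a standard Gaussian $\Gamma\in\mathbb R^{n\times k}$, define
$$X=\frac{U_1\Gamma\Gamma^\top U_2^\top}{1.01\,n},\qquad\Phi(\Gamma)=F(X)U_2\Gamma,\qquad Q(\Gamma)=F(X)^\top F(X)-X^\top X .$$
Since $F$ is a polynomial, these are defined for every $\Gamma$. The map $\Phi$ is equivariant, and $Q$ has degree at most $N=4\cdot3^L$.

If $n\ge C_0k$ with $C_0$ large, all eigenvalues of $\Gamma^\top\Gamma/n$ lie in $[0.99,1.01]$ with probability at least $0.9$. On that event, $X$ is a context of rank $k$. By faithfulness, we can fix a seed for which this event and $\|Q(\Gamma)\|\le1/4$ hold together with probability at least $0.45$.

By Corollary 5 and Markov's inequality, with probability at least $0.9$ there is a $\Gamma^*$ with
$$\|\Gamma^*-\Gamma\|_F\le t\qquad\text{and}\qquad\operatorname{rank}\Phi(\Gamma^*)<k.$$
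The conclusion of Lemma 10 also holds with probability at least $0.9$. Fix a $\Gamma$ with all of these properties.

We have $\sigma_k(\Gamma^*)\ge\sqrt{0.99n}-t\ge0.98\sqrt n$. Choose $v\ne0$ with $\Phi(\Gamma^*)v=0$, and put $y=U_2\Gamma^*v/|\Gamma^*v|$. For the corresponding matrix $X^*$,
$$F(X^*)y=0,\qquad|X^*y|\ge0.98^2/1.01>0.95 .$$
Hence $\|Q(\Gamma^*)\|\ge0.9$, and Lemma 10 gives $0.9\le\frac14e^{CN^4t}$.

Thus $N^4\ge c\sqrt m/q$. Taking logarithms proves (b). ∎
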